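# On the Local Convergence of the Inexact Super Halley Method: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Gundersen and Steihaug on the inexact Super Halley method. The Hessian at the solution is assumed to be nonsingular and the third derivative locally Lipschitz continuous. One inequality from linear algebra, applied to each of the two linear systems, bounds the reduction of the error by a product of two factors. Local convergence, decrease of the gradient, and the cubic rate for tolerances of the size of the gradient all follow from this bound. The invariant neighborhood is a ball in the norm weighted by the Hessian at the solution, and an example shows that the weight cannot in general be dropped.

*Keywords:* Super Halley method, Inexact Newton methods, Rate of convergence

*MSC:* 65K05, 65H10

## 1. Introduction

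The subject of this note is the local solution of the problem

$$
\min_{x\in\mathbb R^n} f(x) \tag{1}
$$

by a method that uses three derivatives of $f$. At a point $x$ we write $g=\nabla f(x)$, $H=\nabla^2 f(x)$ and $T=\nabla^3 f(x)$. The matrix with elements $\sum_l T_{ijl}s_l$ is denoted by $(sT)$.

Gutiérrez and Hernández [1] studied a class of third order methods that contains the Chebyshev, Halley and Super Halley methods. An iteration of any of them amounts to two linear systems. Gundersen and Steihaug [2, Theorem 2.1] showed that the two Super Halley systems may be solved approximately. Relative residuals of at most $\eta<1$ give local convergence, and relative residuals that are also at most $\|g\|$ give a cubic rate. Their proof estimates the quadratic model of the gradient at the full step.

Steihaug and Suleiman [3] obtained rates of convergence from a general condition on the residual of this model. Eustaquio, Ribeiro and Dumett [4] treated an inexact class that avoids the tensor. Our account of these two papers follows the survey [5, Sections 3.4–3.5].

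In this note we prove the theorem of [2] without estimating the model at the full step. We regard each linear solve as a perturbed Newton step for $\nabla f=0$ and follow the distance to the solution. The same elementary lemma then handles both solves.

The ideas used here are classical. The weighted norm is that of Dembo, Eisenstat and Steihaug [6]. The lemma is a version of the usual estimate for a Newton step with errors in the matrix, the right hand side and the solve; see Kelley [7, Chapters 5–6] and Cătinaş [8]. That a second Newton step with an approximate Jacobian gains one order goes back to Traub [9] and Shamanskii [10]. Roubal and Valdman [11] also bound the intermediate error and then the final error, for a Halley method with exact solves. What is offered here is the reduction of the theorem to two uses of one estimate. The only result used without proof is Taylor's theorem.

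## 2. The Inexact Super Halley Method

Fix a norm $\|\cdot\|$ on $\mathbb R^n$ and the induced matrix norm. Given $x_k$ and tolerances $\eta_k^{(1)},\eta_k^{(2)}\ge0$, the method of [2] accepts any steps with

$$
\begin{aligned}
H_k s_k^{(1)}&=-g_k+r_k^{(1)}, &\qquad \|r_k^{(1)}\|&\le\eta_k^{(1)}\|g_k\|,\\
b_k&=r_k^{(1)}+\tfrac12\big(s_k^{(1)}T_k\big)s_k^{(1)},\\
\big(H_k+(s_k^{(1)}T_k)\big)s_k^{(2)}&=-b_k+r_k^{(2)}, &\qquad \|r_k^{(2)}\|&\le\eta_k^{(2)}\|b_k\|,\\
x_{k+1}&=x_k+s_k^{(1)}+s_k^{(2)}.
\end{aligned}
\tag{2}
$$

The tolerances proposed in [2] for a cubic rate are

$$
\eta_k^{(j)}\le\min\{\eta,\|g_k\|\},\qquad j=1,2. \tag{3}
$$

We assume that $\nabla f(x^*)=0$, that $H_*=\nabla^2f(x^*)$ is nonsingular, and that $\nabla^3 f$ exists and is Lipschitz continuous near $x^*$. Neighborhoods of $x^*$ are measured in the norm

$$
\|w\|_*=\|H_*w\|.
$$

This is the setting of the proof in [2], which bounds the inverse Hessian, uses a cubic Taylor remainder, and controls the iterates through $\|H_*(x-x^*)\|$. The statement in [2] is less explicit on these three points. Section 4 shows that it is false if any of them is dropped.

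By Taylor's theorem,

$$
\nabla f(x^*+e)=H_*e+O(\|e\|^2),\qquad \nabla^2f(x^*+e)=H_*+O(\|e\|), \tag{4}
$$

and, uniformly for $x$ and $x+s$ near $x^*$,

$$
\nabla f(x+s)=g+Hs+\tfrac12(sT)s+O(\|s\|^3). \tag{5}
$$

The lemma describes what an approximate solution of $Ms=-c$ does to an error $e$, when $M$ is close to $H_*$ and $c$ is close to $H_*e$.

**Lemma 2.1.** *Let $\delta=\|MH_*^{-1}-I\|\le\frac12$. Then $M$ is nonsingular. If $\|Ms+c\|\le\theta\|c\|$ with $0\le\theta\le1$, then for every vector $e$*

$$
\|e+s\|_*\le(\theta+4\delta)\|e\|_*+4\|c-H_*e\|.
$$

**Proof.** For all $w$ we have $\|(M-H_*)w\|\le\delta\|w\|_*$. Hence $\|Mw\|\ge(1-\delta)\|w\|_*$, and $M$ is nonsingular. Put $d=c-H_*e$, so that $\|c\|\le\|e\|_*+\|d\|$. Taking norms in

$$
M(e+s)=(Ms+c)+(M-H_*)e-d
$$

gives $(1-\delta)\|e+s\|_*\le(\theta+\delta)\|e\|_*+2\|d\|$. Divide by $1-\delta\ge\frac12$ and use $\frac{\theta+\delta}{1-\delta}=\theta+\frac{(1+\theta)\delta}{1-\delta}\le\theta+4\delta$. $\square$

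The next theorem is that of [2]. There it is stated for some $\rho\in(\eta,1)$; here every $\rho\in(\eta^2,1)$ is allowed.

**Theorem 2.2.** *Let $f$ and $x^*$ satisfy the assumptions above, let $\eta_k^{(j)}\le\eta<1$ for $j=1,2$ and all $k$, and let $\eta^2<\rho<1$. There are $\varepsilon>0$ and $C$ such that the following holds whenever $\|x_0-x^*\|_*\le\varepsilon$. The coefficient matrices in (2) are nonsingular, and for all $k\ge 0$*

$$
\|x_{k+1}-x^*\|_*\le\rho\|x_k-x^*\|_*,\qquad \|\nabla f(x_{k+1})\|\le\rho\|\nabla f(x_k)\|. \tag{6}
$$

*In particular $\|x_k-x^*\|_*\le\varepsilon$ for all $k$, and $x_k\to x^*$. At every iteration where (3) holds,*

$$
\|x_{k+1}-x^*\|\le C\|x_k-x^*\|^3. \tag{7}
$$

**Proof.** Consider one iteration from a point $x$ and omit the index $k$. The successive errors are

$$
e=x-x^*,\qquad e^{(1)}=e+s^{(1)},\qquad e^{(2)}=e^{(1)}+s^{(2)}.
$$

Let $t=\|e\|_*$ be small. The constants in the $O$-terms below, and the range of $t$ in which they hold, depend only on $f$, $x^*$ and the norm.

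In the first system, $H=H_*+O(t)$ and $g=H_*e+O(t^2)$ by (4). The lemma gives

$$
\|e^{(1)}\|_*\le\big(\eta^{(1)}+O(t)\big)\,t. \tag{8}
$$

Thus $e^{(1)}$ and $s^{(1)}=e^{(1)}-e$ are $O(t)$. The matrix of the second system is therefore also $H_*+O(t)$, and by (5) and (4)

$$
b=g+Hs^{(1)}+\tfrac12(s^{(1)}T)s^{(1)}=\nabla f(x^*+e^{(1)})+O(t^3)=H_*e^{(1)}+O\big(t\|e^{(1)}\|_*+t^3\big).
$$

The lemma now gives

$$
\|e^{(2)}\|_*\le\big(\eta^{(2)}+O(t)\big)\|e^{(1)}\|_*+O(t^3). \tag{9}
$$

Insert (8) in (9). For a constant $K$ large enough to absorb the last term,

$$
\boxed{\ \|e^{(2)}\|_*\le\big(\eta^{(1)}+Kt\big)\big(\eta^{(2)}+Kt\big)\,t.\ } \tag{10}
$$

Since $\eta^{(j)}\le\eta$, we have $\|e^{(2)}\|_*\le(\eta^2+O(t))\,t$. By (4), $\|g\|=t+O(t^2)$ and

$$
\|\nabla f(x^*+e^{(2)})\|=\|e^{(2)}\|_*+O(t^2)\le\big(\eta^2+O(t)\big)\|g\|.
$$

Choose $\varepsilon$ so that for $t\le\varepsilon$ the estimates above hold and both factors $\eta^2+O(t)$ are at most $\rho$. Then (6) follows by induction on $k$.

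If (3) holds, then $\eta^{(j)}\le\|g\|=O(t)$, and (10) reads $\|e^{(2)}\|_*=O(t^3)$. This is (7), because the two norms are equivalent. $\square$

The theorem also controls the iterates in the original norm. With $\kappa=\|H_*\|\,\|H_*^{-1}\|$, (6) gives

$$
\|x_k-x^*\|\le\kappa\rho^k\|x_0-x^*\|.
$$

If $\kappa\eta^2<1$ we may take $\rho<1/\kappa$, so the iterates stay in any sufficiently small unweighted ball about $x^*$ that contains $x_0$. By (7), the same is true for every $\kappa$ when (3) holds at all iterations.

## 3. A Comparison Between the Two Proofs

The proof in [2] first expands the quadratic model at $s^{(1)}+s^{(2)}$, where the symmetry of $T$ and the exact form of the second matrix produce a cancellation. It imposes seven conditions on the neighborhood and bounds in turn $s^{(1)}$, $b$, $s^{(2)}$, the model and the new gradient. It then passes from the gradient to the error to show that the new point is in the neighborhood. A second chain of estimates gives the cubic rate.

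The proof above needs neither that expansion nor a bound on $s^{(2)}$. The new point stays in the neighborhood because the quantity estimated is its distance to $x^*$. The linear and cubic rates are two cases of (10), so there is no second chain.

The proof also shows which parts of the method matter. All we used about the second matrix is that it equals $H_*+O(t)$. With the same $b$, Theorem 2.2 therefore holds for the matrix $H+\alpha(s^{(1)}T)$ with any fixed real $\alpha$, the constants then depending on $\alpha$. This covers inexact versions of Chebyshev's method ($\alpha=0$) and Halley's method ($\alpha=\frac12$). The Lipschitz continuity of $\nabla^3f$ is needed only for (7). If $f$ is merely $C^3$, the remainder in (5) is $O(\|s\|^2)$ and the last term of (9) is $O(t^2)$, which still gives (6).

The $O$-notation conceals little, since the constants take only a few lines to find. Choose $L$ so large that, on the ball $\|x-x^*\|_*\le1/L$, we have $\|(uT)w\|\le L\|u\|_*\|w\|_*$ and the remainder in (5) has norm at most $L^2\|s\|_*^3$. Let $\tau=Lt\le(1-\eta)/6$.

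- In the first system $\delta\le\tau$ and $\|g-H_*e\|\le\frac12\tau t$. Hence $\|e^{(1)}\|_*\le(\eta^{(1)}+6\tau)t\le t$ and $\|s^{(1)}\|_*\le2t$.
- In the second system $\delta\le3\tau$ and $\|b-H_*e^{(1)}\|\le\frac12\tau\|e^{(1)}\|_*+8\tau^2t$. Hence $\|e^{(2)}\|_*\le(\eta^{(2)}+14\tau)\|e^{(1)}\|_*+32\tau^2t$.

Thus (10) holds with $K=14L$.

## 4. Examples

The following examples are not part of the proof. They show that the three points made explicit in Section 2 are needed. In each of them $x^*=0$ is a strict minimizer of (1).

**The weighted norm.** Take the Euclidean norm and $f(x)=\frac12x^{\mathsf T}Hx$ with $H=\operatorname{diag}(1,\kappa)$ and $\kappa\ge1$. Let both tolerances be $\eta$, and let $x_0=(0,a)$ with $a>0$. Then $g_0=(0,\kappa a)$, and the residuals

$$
r^{(1)}=b=(\eta\kappa a,0),\qquad r^{(2)}=(\eta^2\kappa a,0)
$$

are admissible in (2). They give $x_1=H^{-1}r^{(2)}=(\eta^2\kappa a,0)$. If $\kappa\eta^2>1$, no Euclidean ball about $x^*$ is invariant. Moreover $\|g_1\|=\eta^2\|g_0\|$, so (6) fails for every $\rho<\eta^2$.

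**The nonsingular Hessian.** For $f(x)=x^4$ and $x_k\ne0$, exact solves give $s_k^{(1)}=s_k^{(2)}=-x_k/3$. Hence $x_{k+1}=x_k/3$, and the rate is only linear.

**The Lipschitz condition.** The function $f(x)=\frac12x^2+\frac27|x|^{7/2}$ is $C^3$, its Hessian is locally Lipschitz continuous, and $H_*=1$. Its third derivative is not Lipschitz continuous near $0$. With exact solves, as $x\downarrow0$,

$$
x+s^{(1)}=\big(\tfrac32+o(1)\big)x^{5/2},\qquad s^{(2)}=-\big(\tfrac{15}{8}+o(1)\big)x^{5/2}.
$$

Since $f$ is even, $|x_{k+1}|=(\frac38+o(1))|x_k|^{5/2}$ for small $x_0\neq0$, and (7) fails.
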